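# A SHORT PROOF OF THE OPEN MAPPING THEOREM FOR CONVEX RELATIONS

Claude

*Autonomous unpublished manuscript*

We give a single short proof of the Open Mapping–Closed Graph theorem of Borwein (1981, Theorem 8). It covers CS-closed relations between complete metrizable spaces, locally convex or not, and also closed convex relations from a Fréchet space to a barreled space. We first prove a lemma on star-shaped sets and deduce the theorem from it. We then apply the same lemma to convex relations on webbed spaces that have non-meagre range and are either closed, or CS-closed with values in a metrizable space.

## 1. ANALYSIS

### 1.1 Motivation

The usual proof of an open mapping theorem has three stages.

1. Category or barreledness shows that the closure of the image of a ball has an interior point.
2. A symmetry argument moves that point to the origin, so that the map is *nearly open*.
3. Successive approximation removes the closure.

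For convex relations the second stage needs extra care, since the images are not symmetric.

We shall drop the second stage. To run the approximation, the remainders need not lie in neighbourhoods of zero. Any non-empty open sets that can be shrunk towards zero will do, and the first stage already supplies these.

### 1.2 Some Basic Notions

All spaces are real Hausdorff topological vector spaces. A *relation* $H:X\to Y$ assigns a subset $H(x)$ of $Y$ to each $x\in X$. Its graph is $\operatorname{Gr}H=\{(x,y)\mid y\in H(x)\}$. The projections of the graph on $X$ and $Y$ are the domain $D(H)$ and the range $R(H)$. We write $P(x,y)=y$.

A set $C$ is *CS-closed* if it contains the sum of every convergent series $\sum\lambda_nc_n$ with $c_n\in C$, $\lambda_n\ge0$ and $\sum\lambda_n=1$. Such a set is convex. A relation is called convex, closed or CS-closed when its graph is.

A point $p$ belongs to $\operatorname{core}C$ if, for each vector $v$, one has $p+tv\in C$ for all small $t\ge0$. A set $C$ is

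- *absorbing* if $0\in\operatorname{core}C$;
- *star-shaped* if $tC\subset C$ for $0<t\le1$;
- *somewhere dense* if $\operatorname{int}\overline C\ne\emptyset$.

A locally convex space is *barreled* if each barrel, that is, each closed convex symmetric absorbing set, is a neighbourhood of zero.

The relation $H$ is *open at* $y_0$ if $H(x_0+U)$ is a neighbourhood of $y_0$ whenever $y_0\in H(x_0)$ and $U$ is a neighbourhood of zero. It is *lower semi-continuous* (LSC) *at* $x_0$ if $H^{-1}(y_0+V)$ is a neighbourhood of $x_0$ whenever $y_0\in H(x_0)$ and $V$ is a neighbourhood of zero. This says exactly that $H^{-1}$ is open at $x_0$.

Besides Baire's theorem we quote only the metrization theorem (Rudin (1973), Theorem 1.24). A metrizable space has a compatible invariant metric whose balls about zero are balanced, and also convex if the space is locally convex. We write $|x|$ for the distance from $x$ to zero in such a metric.

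### 1.3 A Lemma on Star-Shaped Sets

*LEMMA 1: Let $A_1,A_2,\dots$ be star-shaped, somewhere dense subsets of $Y$, with $A_1$ absorbing. Then there is a neighbourhood $V$ of zero such that each $y\in V$ admits points $y_n\in A_n$ with*

$$y-(y_1+\dots+y_n)\in\overline{A_{n+1}}\qquad(n=1,2,\dots).\tag{1.1}$$

*PROOF:* The sets $W_n=\operatorname{int}\overline{A_n}$ are non-empty, open and star-shaped. We claim that

$$\operatorname{core}\overline{A_n}\subset A_n+W_{n+1}.\tag{1.2}$$

Take $p$ in the core and any $w\in W_{n+1}$. For small $t>0$ we have $p-tw\in\overline{A_n}$ and $tw\in W_{n+1}$. So the open set $p-W_{n+1}$ meets $\overline{A_n}$, and therefore meets $A_n$. This proves (1.2).

By (1.2), the open set $V=A_1+W_2$ contains zero, and $W_n\subset A_n+W_{n+1}$ for every $n$. Starting from $y\in V$, we may thus subtract $y_1\in A_1$, $y_2\in A_2,\dots$ in turn, with the $n$-th remainder in $W_{n+1}$. □

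### 1.4 The Open Mapping and Closed Graph Theorems

*THEOREM 2 (Borwein (1981), Theorem 8): Let $H:X\to Y$ be a relation.*

*(a) If $H$ is CS-closed and $X$, $Y$ are complete and metrizable, then $H$ is LSC at each point of $\operatorname{core}D(H)$ and open at each point of $\operatorname{core}R(H)$.*

*(b) If $H$ is closed and convex, $X$ is barreled, and $Y$ is complete, metrizable and locally convex, then $H$ is LSC at each point of $\operatorname{core}D(H)$.*

*(c) If $H$ is closed and convex, $X$ is complete, metrizable and locally convex, and $Y$ is barreled, then $H$ is open at each point of $\operatorname{core}R(H)$.*

Parts (b) and (c) are due to Ursescu (1975), and in Banach spaces also to Robinson (1976). The Banach space case of (a) goes back to Jameson (1972); see also Lifshits (1970).

*PROOF:* Passing to $H^{-1}$, we need only prove the openness assertions in (a) and (c). After a translation we may assume that $G=\operatorname{Gr}H$ contains $(0,0)$ and that $R(H)$ is absorbing. Given $\varepsilon>0$, we must show that $H(\{x\mid |x|<\varepsilon\})$ is a neighbourhood of zero.

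For $z=(x,y)$ put $|z|=\max\{|x|,|y|\}$ in case (a) and $|z|=|x|$ in case (c). Define

$$G_n=\{z\in2^{-n}G\mid |z|<2^{-n}\varepsilon\},\qquad A_n=P(G_n).\tag{1.3}$$

Since $G$ is convex and contains zero, $G_n$ is star-shaped and contains all small positive multiples of any given point of $G$. Hence $A_n$ is star-shaped and absorbing. It is also somewhere dense. In case (a) this is Baire's theorem, since $Y=\bigcup_k kA_n$. In case (c), $A_n$ is convex, so $\overline{A_n}$ contains the barrel $\overline{A_n}\cap-\overline{A_n}$.

Let $V$ be given by Lemma 1, and let $y\in V$. Choose $z_n=(x_n,y_n)\in G_n$ satisfying (1.1). As $X$ is complete, $x=\sum x_n$ exists, and $|x|\le\sum|x_n|<\varepsilon$. It remains to see that $(x,y)\in G$.

In case (a), the remainder in (1.1) lies within $2^{-n-1}\varepsilon$ of zero. So $(x,y)=\sum2^{-n}(2^nz_n)$ is the sum of a convex series in $G$, and belongs to $G$.

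In case (c), let $N$ be any neighbourhood of zero in $Y$. By (1.1) there are $z_n'\in G_{n+1}$ such that the points

$$z_1+\dots+z_n+z_n'\qquad(n=1,2,\dots)\tag{1.4}$$

have second coordinate in $y+N$. These points lie in $G$ by convexity, since $0\in G$, and their first coordinates tend to $x$. Hence $(x,y)\in\overline G=G$. □

### 1.5 Relation to Earlier Proofs

The use of category followed by successive approximation is due to Banach (1932) and Schauder (1930), and we keep both ingredients. Several details are also borrowed.

- The inclusion $\overline A\subset A+W$, for a neighbourhood $W$ of zero, drives the proof of the linear theorem in Rudin (1973, Theorem 2.11).
- The dyadic convex series is used by Jameson and by Borwein.
- The last paragraph of our proof is the customary way of using a closed graph, as in Kelley (1955, Chapter 6).

The simplification is (1.2), in which $W_{n+1}$ need not contain zero. This one inclusion yields both the neighbourhood $V$ and the inductive step.

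The closest proof, and the only one known to us that covers the whole of Theorem 2, is Borwein's (1981, Sections 1.6 and 1.7). It symmetrizes the closed images, averages to bring their interior points to the origin, and thins out a neighbourhood base of $Y$ to fit them. It then modifies the iteration for the barreled case. None of these steps is needed above: the same sets (1.3) and the same iteration serve in both cases.

Zălinescu (2002, Section 1.3) treats the convex-series and closed-graph cases as separate theorems, credited to Simons and Ursescu, and works in locally convex spaces. Short proofs confined to Banach spaces are well known. The one in Ioffe (2015, Theorems 7.12 and 7.13) establishes near openness and then appeals to a general regularity criterion.

De Wilde's argument for linear maps (see De Wilde (1978)) also starts from sets that are merely somewhere dense. It translates each of them to the origin and uses linearity to compensate for the translations. In Lemma 1, star-shapedness makes translation unnecessary.

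## 2. A FURTHER ANALYTIC RESULT

### 2.1 Convex Relations on Webbed Spaces

Nothing in this section is needed for Theorem 2. We include it because Lemma 1 requires only its first set to be absorbing, and so it applies where symmetrization is not available.

Following De Wilde (1978) (see also Bourlès (2014), Definition 21), we call $X$ *webbed* if it has subsets $C(k_1,\dots,k_n)$, indexed by finite sequences of positive integers, with two properties:

(i) $X=\bigcup_kC(k)$ and $C(k_1,\dots,k_n)=\bigcup_kC(k_1,\dots,k_n,k)$;

(ii) for each infinite sequence $(k_n)$ there are $\rho_n>0$ such that $\sum t_nc_n$ converges whenever $0\le t_n\le\rho_n$ and $c_n\in C(k_1,\dots,k_n)$.

Complete metrizable spaces are webbed, and so are many non-metrizable spaces. For linear maps the next result is a form of De Wilde's open mapping theorem.

*THEOREM 3: Let $X$ be webbed, and let $H:X\to Y$ be a convex relation whose range is non-meagre in $Y$. Suppose either that $H$ is closed, or that $H$ is CS-closed and $Y$ is metrizable. Then $H$ is open at each point of $\operatorname{core}R(H)$.*

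*PROOF:* As before, assume that $G=\operatorname{Gr}H$ contains $(0,0)$ and that $R(H)$ is absorbing. By (i) we can choose $k_1,k_2,\dots$ successively so that each $C_n=C(k_1,\dots,k_n)$ has non-meagre image $H(C_n)$. With $\rho_n$ as in (ii), put

$$B_0=C_0=X,\qquad B_n=\bigcup_{0<t\le\rho_n}tC_n\quad(n\ge1).\tag{2.1}$$

Let $U_0$ be a closed neighbourhood of zero in $X$, and choose balanced neighbourhoods $U_n$ of zero with $U_n+U_n\subset U_{n-1}$. Let $N_n=Y$ in the closed case, and $N_n=\{y\mid|y|<2^{-n}\}$ in the CS-closed case. In place of (1.3) take

$$G_n=2^{-n}G\cap\big((B_{n-1}\cap U_n)\times N_n\big),\qquad A_n=P(G_n).\tag{2.2}$$

These sets are star-shaped, and $A_n$ contains all small positive multiples of any given point of $H(C_{n-1})$. Thus $A_1$ is absorbing. Moreover $\bigcup_k kA_n$ is non-meagre, so each $A_n$ is somewhere dense.

Let $V$ be given by Lemma 1. For $y\in V$ choose $z_n=(x_n,y_n)\in G_n$ satisfying (1.1). The series $\sum x_n$ converges by (ii). Its partial sums lie in $U_0$, and hence so does its sum $x$.

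In the CS-closed case $\sum y_n=y$, so $(x,y)=\sum2^{-n}(2^nz_n)\in G$. In the closed case, form the points (1.4) for an arbitrary neighbourhood $N$ of zero in $Y$. The first coordinates of the $z_n'$ lie in $B_n$, so by (ii) they are the terms of a convergent series and tend to zero. As before, $(x,y)\in\overline G=G$. In either case $V\subset H(U_0)$. □

## REFERENCES

BANACH, S. (1932). *Théorie des Opérations Linéaires.* Monografie Matematyczne, Warsaw.

BORWEIN, J.M. (1981). "Convex Relations in Analysis and Optimization." In *Generalized Concavity in Optimization and Economics* (S. Schaible and W.T. Ziemba, eds.), Academic Press, New York, 335-377.

BOURLÈS, H. (2014). "On the Closed Graph Theorem and the Open Mapping Theorem." arXiv:1411.5500.

DE WILDE, M. (1978). *Closed Graph Theorems and Webbed Spaces.* Pitman, London.

IOFFE, A.D. (2015). "Metric Regularity. Theory and Applications: A Survey." arXiv:1505.07920.

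JAMESON, G.J.O. (1972). "Convex Series." *Proc. Camb. Phil. Soc. 72,* 37-47.

KELLEY, J.L. (1955). *General Topology.* Van Nostrand, New York.

LIFSHITS, E.A. (1970). "Ideally Convex Sets." *Functional Anal. Appl. 4,* 330-331.

ROBINSON, S.M. (1976). "Regularity and Stability for Convex Multivalued Functions." *Math. Oper. Res. 1,* 130-143.

RUDIN, W. (1973). *Functional Analysis.* McGraw-Hill, New York.

SCHAUDER, J. (1930). "Über die Umkehrung linearer, stetiger Funktionaloperationen." *Studia Math. 2,* 1-6.

URSESCU, C. (1975). "Multifunctions with Convex Closed Graph." *Czech. Math. J. 25,* 438-441.

ZĂLINESCU, C. (2002). *Convex Analysis in General Vector Spaces.* World Scientific, Singapore.
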